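# Optimal Rates for Data-Driven Temporal Aggregation in Persistent Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal aggregation is an established way to tame long lag structures, but little is known about how much it gains or how the aggregation scheme should be learned. We answer both questions for heterogeneous autoregressions with arbitrarily many unknown horizons, a class that ranges from short memory to unit roots. Least squares over all horizons, which needs neither a tuning parameter nor a maximum lag, is minimax up to a squared logarithm for every spectral shape in the class. For series integrated of order $d\in[0,1]$, it attains the exact minimax forecast rate $T^{-(3+2d)/(4+2d)}$ without knowledge of $d$. Its rate is nearly parametric when few horizons suffice. Its worst-case rate is $T^{-3/4}$, whereas the Lasso, StarTime and aggregation schemes fixed in advance cannot improve on $T^{-1/2}$, $T^{-3/5}$ and $T^{-2/3}$, however they are tuned.

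**JEL-Classification.** C14, C22, C53

## 1 Introduction

Persistent economic and financial series spread their predictive content over many lags. The heterogeneous autoregressive (HAR) model of Corsi (2009) summarizes these lags by daily, weekly and monthly averages. The Lasso instead selects individual lags (Audrino and Knaus, 2016). Corillon, Smeekes and Wilms (2026) argue that dense dynamics call for aggregation, and that the data should choose the scheme. Their StarTime estimator does so with the tree penalty of Yan and Bien (2021).

Their argument raises questions that existing theory leaves open. Does aggregation beat sparsity by more than a constant? Is learning the scheme better than fixing a good one? What is the best attainable accuracy, and how does it depend on persistence? Bounds that assume finitely many groups, weak dependence and a compatibility condition cannot settle these questions (see also Remark 2).

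In this paper, we allow a HAR component at every horizon and fit all components by least squares, with nonnegative weights that sum to at most one. We express the forecast risk of this estimator through the spectral shape of the series, and prove a lower bound for every such shape. Persistence turns out to help. The minimax rate improves from $T^{-3/4}$ under short memory to $T^{-5/6}$ under a unit root, and the estimator adapts to it. We also obtain the following comparison.

| Method | Worst-case excess forecast risk |
|---|---|
| Lasso, or least squares on selected lags | at least $T^{-1/2}$ |
| Simple StarTime | at least $T^{-3/5}$ |
| Aggregation or ridge scheme fixed in advance | at least $T^{-2/3}$ |
| Constrained least squares over all horizons | $T^{-3/4}$, which is minimax |

The estimator itself is not new. It is the nonnegative ordered Lasso of Tibshirani and Suo (2016), with its $\ell_1$ bound fixed at one. That paper gives algorithms but no risk bounds. Hwang and Shin (2014) study infinite-order HAR models with a given sequence of horizons. Shibata (1980) and Goldenshluger and Zeevi (2001) study lag truncation under short memory. Song (2026) gives approximation rates for specific power-law lag structures, whereas ours are unknown and need not be smooth.

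Several of our ideas have precedents in regression. Adaptation of isotonic least squares is studied by Zhang (2002) and Chatterjee, Guntuboyina and Sen (2015). The gap between linear and nonlinear methods under bounded variation is due to Donoho and Johnstone (1998). Kelner et al. (2021) use Haar filters for sparse regression on independent copies of a random walk. For a fixed design with normalized columns, the entropy bounds for convex hulls used by van de Geer and Lederer (2013) lead to the in-sample exponent $3/4$, up to logarithms. Such bounds deteriorate as the variance of the series grows, and they miss the gain from persistence. Our proofs treat a single, possibly nonstationary path with heteroskedastic errors and finitely many moments.

Section 2 presents the model and Section 3 the estimator. Section 4 gives the risk bounds, Section 5 treats the benchmarks, and Section 6 concludes. All proofs are in Appendix A.

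## 2 Temporal Aggregation in Autoregressions

### 2.1 The Heterogeneous Autoregressive Model

We observe $y_1,\dots,y_T$ from

$$
y_t=\sum_{n\ge1}a_n\Big(\frac1n\sum_{j=1}^n y_{t-j}\Big)+\varepsilon_t=\sum_{j\ge1}\beta_jy_{t-j}+\varepsilon_t,\qquad a_n\ge0,\quad\sum_{n\ge1}a_n\le1, \tag{1}
$$

with $y_t=\varepsilon_t=0$ for $t\le0$. We call $n$ a *horizon* if $a_n>0$, and put $a_\infty=1-\sum_na_n$. Since $a_n=n(\beta_n-\beta_{n+1})$, the parameter space is

$$
\mathcal H=\Big\{\beta:\ \beta_1\ge\beta_2\ge\dots\ge0,\ \sum_j\beta_j\le1\Big\}.
$$

We identify sequences with power series. With $M_n(z)=(z+\dots+z^n)/n$, we have $\beta=\sum_na_nM_n$. We write $\phi_\beta=1-\beta$.

**Example 1 (HAR Model).** Horizons $1$, $5$ and $20$ give the usual HAR model with nonnegative coefficients.

**Example 2 (Fractional Integration).** For $0\le d\le1$, the model $\phi_\beta=(1-z)^d$ has $\beta_1=d$ and $\beta_{j+1}=\beta_j(j-d)/(j+1)$. It belongs to $\mathcal H$.

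**Example 3 (Exponential Smoothing).** The ARMA model $\phi_\beta=(1-pz)/(1-qz)$ with $0\le q<p\le1$ has $\beta_j=(p-q)q^{j-1}$. It also belongs to $\mathcal H$.

### 2.2 The Persistence Profile

We summarize the persistence of (1) by its *profile*

$$
w_\beta(x)=a_\infty+\sum_{n\ge1}a_n\min(1,nx),\qquad x>0.
$$

The function $w_\beta$ is nondecreasing, $w_\beta(x)/x$ is nonincreasing, and $\min(1,x)\le w_\beta(x)\le1$. By Lemma 1, the (pseudo-)spectral density at frequency $\omega$ is proportional to $w_\beta(|\omega|)^{-2}$, up to absolute constants. In particular, Example 2 has $w_\beta(x)\asymp x^d$ on $(0,1]$. The models with the same spectral shape as $\beta$ form the class

$$
\mathcal H(\beta)=\{\beta'\in\mathcal H:\ w_\beta/2\le w_{\beta'}\le2w_\beta\}.
$$

## 3 Data-Driven Aggregation through Constrained Least Squares

### 3.1 Estimator

We study

$$
\hat\beta\in\operatorname*{arg\,min}_{b\in\mathcal H}\ \sum_{t=1}^T\Big(y_t-\sum_jb_jy_{t-j}\Big)^2. \tag{2}
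$$

Within the sample, every moving average longer than $T$ is a smaller multiple of the one of length $T$. Problem (2) is therefore a convex quadratic program in $a_1,\dots,a_T$. Its solution is itself a HAR model, and the lags between two successive selected horizons share one coefficient.

### 3.2 Forecast Losses

For a coefficient sequence $b$, let $\theta=(b-\beta)/\phi_\beta$. The forecast based on $b$ differs from the optimal forecast by $\sum_j\theta_j\varepsilon_{t-j}$. With $\sigma$ as in Assumption 1 below, define

$$
R_T(b,\beta)=\sum_{j=1}^T\theta_j^2,\qquad L_T(b,\beta)=\frac1{\sigma^2T}\sum_{t=1}^{2T}\Big(\sum_j(b_j-\beta_j)y_{t-j}\Big)^2 .
$$

For homoskedastic errors, $R_T$ is the relative excess mean squared forecast error at time $T+1$ on an independent path. The loss $L_T$ covers the estimation sample and the next $T$ one-step forecasts of the *same* path.

## 4 Theoretical Properties

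**Assumption 1.** The errors are martingale differences with respect to a filtration $(\mathcal F_t)$. For $t\ge1$, they satisfy $\mathbb E[\varepsilon_t^2\mid\mathcal F_{t-1}]\ge\sigma^2>0$ and $\mathbb E|\varepsilon_t|^{10}\le\kappa\sigma^{10}$.

Throughout, $Y=O_P(r)$ is a uniform statement. It means that for each $\alpha>0$ there are $C$ and $T_0$, depending only on $\alpha$ and $\kappa$, such that $\mathbb P(|Y|>Cr)\le\alpha$ for $T\ge T_0$. In particular, $\beta$ may vary with $T$.

Let $\mathcal S=\{1,2,4,\dots\}\cap[1,T]$. For $h\in\mathcal S$, define $u_h\ge1$ and $D_T(\beta)$ by

$$
u_h^2\,\frac{w_\beta(1/h)}{w_\beta(1/(hu_h))}=\sqrt{T/h},\qquad D_T(\beta)=\Big(\sum_{h\in\mathcal S}\sqrt{u_h}\Big)^2. \tag{3}
$$

The left side of the first equation is continuous and increasing in $u_h$, and lies between $u_h^2$ and $u_h^3$. Hence

$$
(T/h)^{1/6}\le u_h\le(T/h)^{1/4}. \tag{4}
$$

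One can read $u_h$ as the number of blocks of $h$ lags whose coefficients the data may have to tell apart.

**Theorem 1.** *Under Assumption 1, for every $\beta\in\mathcal H$,*

$$
R_T(\hat\beta,\beta)+L_T(\hat\beta,\beta)=O_P\big(D_T(\beta)/T\big).
$$

**Theorem 2.** *Let the errors be IID Gaussian. There are absolute constants $c,T_0>0$ such that, for $T\ge T_0$, every $\beta\in\mathcal H$ and every estimator $b$,*

$$
\sup_{\beta'\in\mathcal H(\beta)}\mathbb P_{\beta'}\Big(R_T(b,\beta')\ge\frac cT\max_{h\in\mathcal S}u_h\Big)\ge\frac12 .
$$

Replacing $\beta$ by a member of $\mathcal H(\beta)$ changes each $u_h$ by a factor of at most two. Moreover, $D_T\le(1+\log_2T)^2\max_hu_h$. The single estimator $\hat\beta$ is thus within a squared logarithm of the minimax rate on every class $\mathcal H(\beta)$. In the leading cases the sum in (3) is geometric and the bounds match.

**Corollary 1.** *The following are the minimax rates in probability for $R_T$, and $\hat\beta$ attains all of them:*

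1. *$T^{-(3+2d)/(4+2d)}$ on $\mathcal H(\beta)$, if $w_\beta(x)\asymp x^d$ on $(0,1]$ with $d\in[0,1]$;*
2. *$T^{-5/6}+\mu^{1/4}T^{-3/4}$ on $\mathcal H(\beta)$, if $\beta$ is the AR(1) model with coefficient $1-\mu\in[0,1]$;*
3. *$T^{-3/4}$ on $\mathcal H$, and also on the short-memory class $\mathcal H_{1/2}=\{\beta\in\mathcal H:\sum_j\beta_j\le1/2\}$.*

These rates are driven by models with many horizons. When a small HAR model is adequate, searching over all horizons costs only logarithms.

**Theorem 3.** *Under Assumption 1, for every $\beta\in\mathcal H$ and every deterministic $b^0\in\mathcal H$ with at most $s\ge1$ horizons,*

$$
R_T(\hat\beta,\beta)+L_T(\hat\beta,\beta)=O_P\Big(R_T(b^0,\beta)+\frac{s\log^2T+\log^8T}{T}\Big).
$$

The horizons of $b^0$ are arbitrary, and no compatibility condition or distance from the unit root is needed.

**Remark 1.** The rate $T^{-3/4}$ does not rest on the sign constraint. Suppose that $\sum_n|a_n|\le B$ and $|\phi_\beta|\ge1/B$ on the unit disc, and minimize (2) over $\{\sum_n|a_n|\le B\}$. Every feasible $b$ then satisfies $|\phi_b|\le1+B$ and $|\phi_b'(z)|\le4B/|1-z|$. With these bounds in place of Lemma 1 and all profiles replaced by $1$, Lemmas 2–4 and the proof of Theorem 1 go through, with constants depending on $B$.

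## 5 Comparison with Benchmarks

Let $X$ be the $T\times P$ matrix of the first $P$ lags, where $P\le T/\log^2T$ is deterministic. We consider three families of estimators $b\in\mathbb R^P$. Their tuning parameters may depend arbitrarily on the data, and even on $\beta$.

*Lag selection.* This family contains the Lasso and least squares on any data-dependent subset of lags. It includes the post-Lasso, best subset selection and order selection.

*Fixed schemes.* Fix an orthonormal basis $v_1,\dots,v_P$ of lag shapes and minimize

$$
T^{-1}\|y-Xb\|_2^2+\sum_{i=1}^P\lambda_i(v_i^\top b)^2,\qquad0\le\lambda_1\le\dots\le\lambda_P\le\infty .
$$

These are analogues of the ordered smoothers of Kneip (1994). They include least squares on given HAR horizons or Almon polynomials, selection along a given nested sequence of such models, and ridge regression with a given penalty matrix and any strength.

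*Simple StarTime.* Minimize $(2T)^{-1}\|y-Xb\|_2^2+\lambda_1\|\gamma\|_1+\lambda_2\|b\|_1$ subject to $b=\mathbf A\gamma$. The columns of $\mathbf A$ are the indicators of the nodes of a temporal tree, as in Corillon et al. (2026). We take the branching number at each level to lie between $2$ and a constant $\bar K$.

**Theorem 4.** *Let the errors be IID Gaussian. There is $c>0$, depending only on $\bar K$, such that the following holds for all large $T$. For each estimator above, some $\beta\in\mathcal H_{1/2}$ satisfies $\mathbb P_\beta(R_T(b,\beta)\ge cT^{-e})\ge c$, where*

$$
e=\tfrac12\ \text{ for lag selection},\qquad e=\tfrac23\ \text{ for fixed schemes},\qquad e=\tfrac35\ \text{ for Simple StarTime}.
$$

*On $\mathcal H_{1/2}$, the first rate is attained by an AR($\lceil\sqrt T\rceil$) fit, and the second by least squares on a fixed set of $O(T^{1/3})$ horizons.*

Together with Corollary 1, this confirms both claims that motivate StarTime. Aggregation beats sparsity by a power of $T$, and learning the scheme gains a further power. The unweighted tree penalty, however, does not deliver the second gain.

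**Remark 2.** The error bound of Corillon et al. (2026) does not apply to models with aggregation. Suppose their active set $S_0$ contains a node with $n\ge2$ leaves. Let $\gamma$ equal $1$ at this node, $-1$ at its leaves and $0$ elsewhere. In their notation, $\|w(\gamma)_{S_0}\|_1=n+1$ and $\|w(\gamma)_{S_0^c}\|_1\le2n$, so $\gamma$ lies in their cone. Since $\mathbf A\gamma=0$, their Assumption 3 fails for every design.

## 6 Conclusion

We have determined how accurately an unknown aggregation scheme can be learned for forecasting, from short memory to unit roots. A quadratic program without tuning parameters attains the optimal rates, while sparse methods and fixed schemes lose powers of $T$ in the worst case.

Some questions remain. For irregular profiles, Theorems 1 and 2 may differ by a squared logarithm. We give only a lower bound for Simple StarTime, and Theorem 4 does not cover Post StarTime, reweighted penalties or nonlinear MIDAS weights. The comparison concerns growing lag lengths, so it is compatible with good performance of the benchmarks at twenty lags. Nonzero initial values and mixed-frequency regressors are not treated.

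## Appendix A: Theory

### A.1 Preliminary Results

By scaling, take $\sigma=1$. Constants in $\lesssim$ depend only on $\kappa$. The letter $\zeta$ denotes nonnegative random variables with $\mathbb E\zeta\lesssim1$ that do not depend on the candidate $b$. We write $|\cdot|$ for the Euclidean norm, and

$$
\phi=\phi_\beta,\quad w=w_\beta,\quad w_h=w(1/h),\quad x=|1-z|,\quad\rho=1-1/T .
$$

For $f$ analytic on the unit disc, let $\|f\|^2=\sum_j\rho^{2j}f_j^2$. This is the mean of $|f|^2$ on the circle $|z|=\rho$. On that circle $x\ge1/T$ and $x\gtrsim|\arg z|$. Therefore $|f|\lesssim\min(1,1/(hx))$ implies $\|f\|\lesssim h^{-1/2}$.

Let $\mathbf L(f)=(f_{t-s})_{t,s\le T}$ be the lower triangular Toeplitz matrix of $f$, and put $f*\varepsilon=\mathbf L(f)\varepsilon$. The map $\mathbf L$ is multiplicative. Since $\rho^T\ge1/4$,

$$
\sum_{j\le2T}f_j^2\lesssim\|f\|^2,\qquad\|\mathbf L(f)\|_F\lesssim\sqrt T\|f\|,\qquad\|\mathbf L(f)\|_{\rm op}\le\min\Big\{\sup_{|z|<1}|f|,\ 4\max_{|z|=\rho}|f|\Big\}. \tag{A.1}
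$$

The Cauchy–Schwarz inequality gives

$$
|f(1-1/k)|\lesssim\sqrt k\,\|f\|,\qquad1\le k\le T/2. \tag{A.2}
$$

For martingale differences $\xi_t$ and $2\le p\le10$, the inequalities of Burkholder and Minkowski give $\|\sum\xi_t\|_{L^p}^2\lesssim\sum\|\xi_t\|_{L^p}^2$. Apply this with $p=5$, then Hölder's inequality, then the same bound with $p=10$. For every deterministic matrix $\Gamma$, this yields

$$
\Big\|\sum_{s\ne t}\Gamma_{st}\varepsilon_s\varepsilon_t\Big\|_{L^5}\lesssim\|\Gamma\|_F. \tag{A.3}
$$

**Lemma 1 (Spectral Envelope).** *For $b\in\mathcal H$ and $|z|<1$, we have $|\phi_b(z)|\asymp w_b(x)$ and $|\phi_b'(z)|\le4w_b(x)/x$.*

*Proof.* Write $\phi_b=a_\infty+\sum_na_n(1-M_n)$. We have $|1-M_n|\le\min(2,nx)$ and $|M_n'|\le n$. Differentiating $M_n=z(1-z^n)/(n(1-z))$ gives $|M_n'|\le4/x$. This proves both upper bounds.

Put $W_1=\sum_{nx\le1/2}a_nnx$ and $W_2=a_\infty+\sum_{nx>1/2}a_n$, so that $w_b(x)\le W_1+W_2$. If $(j-1)x\le1/2$, then $\operatorname{Re}z^i\ge1/2$ for $i<j$, and so

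$$
\operatorname{Re}\frac{1-z^j}{1-z}\ge\frac j2. \tag{A.4}
$$

Hence $|\phi_b|\ge W_1/4-2W_2$.

It remains to show $|\phi_b|\gtrsim W_2$. Every $1-M_n$ has nonnegative real part, so it suffices that $\operatorname{Re}(1-M_n)\gtrsim1$ for $nx>1/2$. If $nx\ge4$, then $|M_n|\le1/2$. Otherwise let $j_0=1+\lfloor1/(2x)\rfloor\le n$. For $j\le j_0$, (A.4) gives $\operatorname{Re}(1-z^j)\ge|1-z^j|^2/2\ge j^2x^2/8$. Thus $\operatorname{Re}(1-M_n)\ge j_0^3x^2/(24n)\ge1/768$. ∎

We next decompose lag sequences by scale. Define

$$
A_h=\frac{1-z^h}{h(1-z)},\quad\Psi_h=(1-z^h)A_h,\quad Q_h=\Psi_h\frac{z^{2h}+4z^h+6}{4(2-z)},\quad Q_h^*=\frac{2-z^h}{(2-z)h(1-z)} .
$$

The Haar filter $\Psi_h$ is the difference of two adjacent averages of length $h$. The polynomials $F_h=A_h^2(2-z^h)$ satisfy $F_1=2-z$ and $F_h-F_{2h}=\Psi_h^2(z^{2h}+4z^h+6)/4$. Telescoping gives, for every $H\in\mathcal S$,

$$
1=\sum_{h\in\mathcal S,\,h<H}\Psi_hQ_h+\Psi_HQ_H^*. \tag{A.5}
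$$

On the unit disc,

$$
|\Psi_h|+|Q_h|\lesssim\min\Big(hx,\frac1{hx}\Big),\qquad|Q_h^*|\lesssim\frac1{hx},\qquad\min(1,hx)\le\frac{w(x)}{w_h}\le\max(1,hx). \tag{A.6}
$$

**Lemma 2 (Multiscale Decomposition).** *Let $\delta$ be a difference of two members of $\mathcal H$, and let $c_h=\Psi_h\delta/w_h$.*

*(i) There are deterministic $q_h$, not depending on $\delta$, such that $\delta/\phi=\sum_{h\in\mathcal S}c_hq_h$. On $|z|=\rho$,*

$$
|q_h|\lesssim\min(1,1/(hx)),\qquad|c_h|\lesssim\min(1,hx)\,|\delta/\phi| .
$$

*(ii) Let $\delta=b-\beta$, $\theta=\delta/\phi$ and $\Lambda_k=1+w_b(1/k)/w(1/k)$. For real $J\ge4h$,*

$$
\sum_{j\ge J}\frac jh\,|c_{h,j}|\le4\Lambda_J\frac{w(1/J)}{w_h}\le4\Lambda_h .
$$

*Moreover, $\Lambda_k\lesssim1+|\theta(1-1/k)|$ for $k\ge1$, and $\Lambda_k\lesssim1+\sqrt k\|\theta\|$ for $1\le k\le4T$.*

*Proof.* (i) Use (A.5) with $H=\max\mathcal S$. Take $q_h=w_hQ_h/\phi$ for $h<H$ and $q_H=w_HQ_H^*/\phi$. The bounds follow from Lemma 1 and (A.6), because $Hx\ge1/2$ on the circle.

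(ii) If $b$ has weights $a_n$, then

$$
\Psi_hb=hA_h^2\sum_n\frac{a_n}n\,(z-z^{n+1}). \tag{A.7}
$$

The polynomial $A_h^2$ has degree $2h-2$, and its coefficients are nonnegative and sum to one. A lag $j\ge J$ therefore receives contributions only from terms $z^{n+1}$ with $n>J/2$ and $j\le2n$. Hence

$$
\sum_{j\ge J}\frac jh|(\Psi_hb)_j|\le2\sum_{n>J/2}a_n\le4w_b(1/J).
$$

Adding the same bound for $\beta$ proves the first inequality, and monotonicity of the profiles proves the second.

The first bound on $\Lambda_k$ follows from Lemma 1 and $1-\theta=\phi_b/\phi$. The second follows from (A.2), together with $\Lambda_k\le8\Lambda_{T/2}$ for $T/2\le k\le4T$. ∎

The next lemma takes the place of a compatibility condition. Under a unit root, the sample Gram matrix does not concentrate. We remove the lowest frequencies by a filter and use the structure of $\mathcal H$ to control what is lost.

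**Lemma 3 (Sample Curvature).** *For $b\in\mathcal H$ and $\theta=(b-\beta)/\phi$,*

$$
\|\theta\|^2\lesssim R_T(b,\beta)+1/T. \tag{A.8}
$$

*For each $\alpha\in(0,1)$ there is $C=C(\alpha,\kappa)$ such that, for large $T$, with probability at least $1-\alpha$ and simultaneously for all $b\in\mathcal H$,*

$$
T\|\theta\|^2\le C\big(|\theta*\varepsilon|^2+\log^8T\big),\qquad|\theta*\varepsilon|^2\le C\big(T\|\theta\|^2+\log^8T\big).
$$

*Proof.* Let $K$ be a large constant, on which the implicit constants do not depend. Choose $H\in\mathcal S$ with $T/(2K)<H\le T/K$, and put

$$
G=\frac{H(1-z)}{1+H(1-z)},\qquad f=G^2\theta,\qquad N=\|f\|+H^{-1/2}.
$$

On the disc, $|G|\le1$ and $|G|\asymp\min(1,Hx)$. By (A.1),

$$
\|f\|\le\|\theta\|\lesssim K^2\|f\|,\qquad|f*\varepsilon|\le|\theta*\varepsilon|\lesssim K^2|f*\varepsilon|. \tag{A.9}
$$

*Step 1: deterministic bounds.* For $h\le H$ we have $G(1-1/h)\ge1/2$. Lemma 2 and (A.2) then give $\Lambda_h\lesssim1+\sqrt h\|f\|$.

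Where $x\le1/H$, we have $|\theta|\lesssim1+w_b(x)/w(x)\le\Lambda_H/(Hx)$, and so $|G\theta|\lesssim\Lambda_H$. This part of the circle has length $O(1/H)$. Elsewhere $|G\theta|\lesssim|f|$. It follows that $\|G\theta\|\lesssim N$, and Lemma 2(i) gives

$$
\|c_h\|\lesssim N,\qquad h\le H. \tag{A.10}
$$

Lemma 1 gives $|\theta'|\lesssim(1+|\theta|)/x$. Also $|G'|\le|G|/x\le\min(H,1/x)$. Thus $|f'|\lesssim H|G\theta|+\min(H,1/x)$, and $\|f'\|\lesssim HN$. Writing $f^\flat$ for the truncation of $f$ to degrees at most $T/2$, we obtain

$$
\|f-f^\flat\|\lesssim\|f'\|/T\lesssim N/K. \tag{A.11}
$$

Since $|G|\le1$, we also have $\|f^\flat\|^2\le R_T(b,\beta)$. Taking $K$ to be a large absolute constant in (A.9) and (A.11) proves (A.8).

*Step 2: distant lags.* By (A.5), $f=\sum_{h\le H}c_hp_h$, where $p_h=G^2w_hQ_h/\phi$ for $h<H$ and $p_H=G^2w_HQ_H^*/\phi$. All $p_h$ satisfy $|p_h|\lesssim\min(1,1/(hx))$.

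Let $U_h=\sqrt{T/h}\,/\log^3(T/h)$, which lies in $[4,T/h]$ for large $K$. With sums over $h\in\mathcal S$, $h\le H$, put

$$
S_1=\sum_h\frac1{U_h\sqrt h}\lesssim\frac{\log^4T}{\sqrt T},\qquad S_2=\sum_h\frac1{U_h},\qquad S_3=\sum_h\log^{-3/2}(T/h).
$$

Both $S_2$ and $S_3$ tend to zero as $K\to\infty$, uniformly in $T$.

Split each $c_h$ into the lags $j<hU_h$ and the remaining lags. Let $f=f^{(1)}+f^{(2)}$ be the corresponding split of $f$. By Lemma 2(ii), the second part of $c_h$ has $\ell_1$-norm $\lesssim(1+\sqrt hN)/U_h$. Further, $|(z^jp_h)*\varepsilon|\le|p_h*\varepsilon|$ and $\mathbb E|p_h*\varepsilon|\lesssim\sqrt{T/h}$. Therefore

$$
\|f^{(2)}\|\lesssim S_1+S_2N,\qquad|f^{(2)}*\varepsilon|\le\zeta\sqrt T\,(S_1+S_2N). \tag{A.12}
$$

*Step 3: recent lags.* Let $B(g,\tilde g)$ be the off-diagonal part of the quadratic form $\varepsilon^\top\mathbf L(g)^\top\mathbf L(\tilde g)\varepsilon$. Then

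$$
|f^{(1)}*\varepsilon|^2=\Delta+B(f^{(1)},f^{(1)}),\qquad\Delta=\sum_{t\le T}\varepsilon_t^2\sum_{j\le T-t}\big(f^{(1)}_j\big)^2 .
$$

By (A.1) and (A.3),

$$
\mathbb E\,B(z^jp_h,z^kp_\ell)^2\lesssim\frac T{\max(h,\ell)}\le\frac T{\sqrt{h\ell}} .
$$

For each pair of scales, apply the Cauchy–Schwarz inequality over $j<hU_h$ and $k<\ell U_\ell$, and use (A.10). This gives

$$
|B(f^{(1)},f^{(1)})|\le\zeta N^2\sum_{h,\ell}(hU_h\,\ell U_\ell)^{1/2}\frac{\sqrt T}{(h\ell)^{1/4}}=\zeta\,TN^2S_3^2. \tag{A.13}
$$

*Step 4: conclusion.* By the inequalities of Markov and Chebyshev, the following hold together with probability at least $1-\alpha$ for large $T$:

- the variables $\zeta$ above are $\lesssim1/\alpha$;
- $\sum_{t\le T}\varepsilon_t^2\lesssim T/\alpha$;
- $\sum_{t\le T/2}\varepsilon_t^2\ge T/4$.

On this event, $T\|(f^{(1)})^\flat\|^2/4\le\Delta\lesssim T\|f^{(1)}\|^2/\alpha$. Combining this with (A.11)–(A.13) yields

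$$
\tfrac12\|f\|-C_\alpha\big\{(K^{-1}+S_2+S_3)N+S_1\big\}\le T^{-1/2}|f*\varepsilon|\le C_\alpha(N+S_1),
$$

where $C_\alpha$ does not depend on $K$. Choose $K$ such that $C_\alpha(K^{-1}+S_2+S_3)\le1/4$, and apply (A.9). ∎

**Lemma 4 (Concentration).** *Let $n_h\ge1$ and $\pi_{h,j}\ge0$ be deterministic. Suppose that $\#\{1\le j<T:\pi_{h,j}\le v\}\lesssim hn_hv^{5/2}$ for all $v\ge1$. Then, simultaneously for all $\delta$ as in Lemma 2,*

$$
\big|\varepsilon^\top\big((\delta/\phi)*\varepsilon\big)\big|\le\zeta\sqrt T\,\|\delta/\phi\|\sum_{h\in\mathcal S}\sqrt{n_h}+\sum_{h\in\mathcal S}\sqrt{T/h}\sum_{j<T}\pi_{h,j}|c_{h,j}| .
$$

*Proof.* For $1\le j<T$, let $Z_{h,j}=\sqrt{h/T}\,\varepsilon^\top((z^jq_h)*\varepsilon)$. By (A.3), $\mathbb E|Z_{h,j}|^5\lesssim1$. Since $c_{h,0}=0$, the quantity to be bounded is $\sum_h\sqrt{T/h}\sum_{1\le j<T}c_{h,j}Z_{h,j}$. We have

$$
\sum_{j<T}|c_{h,j}Z_{h,j}|\le\sum_{j<T}\pi_{h,j}|c_{h,j}|+\Big(\sum_{j<T}c_{h,j}^2\Big)^{1/2}\Big(\sum_{j<T}Z_{h,j}^2\,1\{|Z_{h,j}|>\pi_{h,j}\}\Big)^{1/2}.
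$$

The first factor of the product is $\lesssim\|\delta/\phi\|$. The square of the second has expectation

$$
\lesssim\sum_j\min(1,\pi_{h,j}^{-3})\lesssim hn_h\sum_{i\ge0}2^{5i/2-3i}\lesssim hn_h .
$$

Summing over $h$ completes the proof. ∎

**Lemma 5 (Short-Memory Design).** *Let the errors be IID Gaussian, $\beta\in\mathcal H_{1/2}$, $P\le T/\log^2T$ and $g=X^\top\varepsilon/T$. The following hold for large $T$, uniformly in $\beta$.*

*(i) With probability tending to one, all eigenvalues of $X^\top X/T$ are $\asymp1$.*

*(ii) For every unit vector $v$, $\mathbb E(\sqrt Tv^\top g)^4\lesssim1$.*

*(iii) There is an absolute $c_0>0$ with the following property. Given any $k$ deterministic unit vectors, with probability at least $c_0$, at least $c_0k$ of them satisfy $v^\top g\ge c_0/\sqrt T$.*

*Proof.* (i) We have $Xv=\mathbf L(1/\phi)(v*\varepsilon)$ and $1/2\le|\phi|\le3/2$. It therefore suffices to show that $|v*\varepsilon|^2\asymp T|v|^2$ uniformly in $v$.

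The full convolution of $v$ with $\varepsilon_1,\dots,\varepsilon_T$ has squared norm $(2\pi)^{-1}\int|v(e^{i\omega})|^2I(\omega)\,d\omega$, where

$$
I(\omega)=\sum_{|s-t|<P}\varepsilon_s\varepsilon_t\cos(\omega(s-t)).
$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$
\mathbb P(|\varepsilon^\top\Gamma\varepsilon-\operatorname{tr}\Gamma|>u)\le2\exp\big\{-c\min(u^2/\|\Gamma\|_F^2,\ u/\|\Gamma\|_{\rm op})\big\}.
$$

Here $\|\Gamma\|_F^2\le2PT$ and $\|\Gamma\|_{\rm op}\le2P$, so $\mathbb P(|I(\omega)-T|>T/4)\le2e^{-c'T/P}$. By Bernstein's inequality, a trigonometric polynomial of degree $P$ is bounded by twice its maximum modulus on a grid of $O(P)$ points. Hence $\sup_\omega|I(\omega)-T|\le T/2$ with probability tending to one.

The entries of the convolution after time $T$ contribute at most $|v|^2\sup_\omega|\sum_{T-P<s\le T}\varepsilon_se^{is\omega}|^2$. By the same grid argument, this supremum is $O_P(P\log T)$, and $P\log T=o(T)$.

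(ii) This follows from (A.3).

(iii) The variable $Z=\sqrt Tv^\top g$ has mean zero and variance at least $T^{-1}(T-P)\sum_{j\le P}(v/\phi)_j^2\gtrsim1$. By (ii) and Hölder's inequality, $\mathbb EZ_+=\mathbb E|Z|/2\gtrsim1$. The Paley–Zygmund inequality then gives $\mathbb P(Z\ge2c_0)\ge2c_0$ for some $c_0>0$. The fraction of successful vectors lies in $[0,1]$ and has mean at least $2c_0$, which proves the claim. ∎

### A.2 Proofs of the Main Results

**Proof of Theorem 1.** Let $\theta=(\hat\beta-\beta)/\phi$. Since $\beta$ is feasible in (2), we have the basic inequality

$$
|\theta*\varepsilon|^2\le2\varepsilon^\top(\theta*\varepsilon). \tag{A.14}
$$

Let $J_h=4hu_h\le4T$. We apply Lemma 4 with $n_h=u_h$ and $\pi_{h,j}=(j/J_h)1\{j\ge J_h\}$. By Lemma 2(ii) and (3),

$$
\sqrt{T/h}\sum_j\pi_{h,j}|c_{h,j}|\lesssim\sqrt{T/h}\ \frac{w(1/(hu_h))}{u_hw_h}\big(1+\sqrt{hu_h}\,\|\theta\|\big)\le u_h+\sqrt T\|\theta\| .
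$$

The right side of (A.14) is therefore $\lesssim D_T+(1+\zeta)\sqrt{TD_T}\,\|\theta\|$. Since $D_T\ge T^{1/6}$, Lemma 3 gives $\|\theta\|^2=O_P(D_T/T)$.

By (A.1), $R_T\le R_{2T}\lesssim\|\theta\|^2$. Both parts of Lemma 3, applied at sample size $2T$, give $L_T\le C(R_{2T}+T^{-1}\log^8T)$ with probability at least $1-\alpha$. ∎

**Proof of Theorem 2.** Let $h$ maximize $u_h$, and write $u=u_h\ge T^{1/6}$. Put

$$
m=\lfloor u/2\rfloor,\qquad\mu=w(1/(hu)),\qquad\tau=\frac{c_1\mu}{m^2h},
$$

where $c_1\le1/8$ is a small constant. For $v\in\{0,1\}^m$, let $V_v(z)=\sum_{i=0}^{m-1}v_iz^{2ih}$, and define

$$
\gamma^v=(1-\mu)z+\frac\mu{2m}\sum_{i=1}^{2m}M_{ih}+\tau hz\Psi_hV_v,\qquad\beta^v=\frac{\beta+\gamma^v}2 .
$$

The coefficients of the last term of $\gamma^v$ sum to zero. They change only after lags $h,2h,\dots,2mh$, and by at most $2\tau$. At each of these lags, the middle term drops by at least $\mu/(4m^2h)\ge2\tau$. The two terms together are thus a nonnegative combination of the $M_{ih}$ with total weight $\mu$. It follows that $\gamma^v\in\mathcal H$ and

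$$
w_{\gamma^v}(x)\le\min(1,x)+\mu\min(1,hux)\le2w(x).
$$

Hence $\beta^v\in\mathcal H(\beta)$, and $|\phi_{\beta^v}|\asymp|\phi|$ on the disc.

Let $v$ and $v'$ differ in $k$ positions, and put $\theta=(\beta^{v'}-\beta^v)/\phi_{\beta^v}$. On $|z|=\rho$, the function $|V_{v'}-V_v|^2$ has period $\pi/h$ in $\arg z$. Its mean is $\asymp k$, because $2mh\le T$. The ratio $|\Psi_h|/w(x)$ is $\lesssim w_h^{-1}\min(1,1/(hx))$ everywhere. It is $\gtrsim w_h^{-1}$ on the full period $\pi/(2h)\le\arg z\le3\pi/(2h)$. Summing over periods and using (3), we find

$$
\|\theta\|^2\asymp\frac{\tau^2hk}{w_h^2}\asymp\frac{c_1^2k}T .
$$

The Kullback–Leibler divergence between the two laws is $\mathbb E|\theta*\varepsilon|^2/2\lesssim c_1^2m$. If $k\ge m/8$ and $T$ is large, (A.8) gives $R_T(\beta^{v'},\beta^v)\gtrsim c_1^2m/T$.

We use two standard facts (Tsybakov, 2009, Chapter 2). For $m\ge8$, there are at least $2^{m/8}$ binary vectors with pairwise Hamming distance at least $m/8$. If $M\ge16$ laws have pairwise divergences at most $(\log M)/4$, then every test errs with probability at least $1/2$ under one of them. Both facts apply once $c_1$ is small enough.

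Finally, (A.1) shows that $R_T(b,\beta^v)^{1/2}$ is equivalent to the Euclidean norm of the coefficients of $(b-\beta^v)/\phi$ up to lag $T$. This seminorm does not depend on $v$. The minimum distance test based on $b$ therefore succeeds whenever $R_T(b,\beta^v)<cu/T$ for a small enough $c$, which proves the theorem. ∎

**Proof of Corollary 1.** In case 1, equation (3) gives $u_h\asymp(T/h)^{1/(4+2d)}$.

In case 2, $w(x)\asymp\mu+x$ on $(0,1]$. Then $u_h\asymp(T/h)^{1/6}+(Th\mu^2)^{1/4}$ if $h\mu\le1$, and $u_h\asymp(T/h)^{1/4}$ otherwise. In both cases $D_T\asymp\max_hu_h$, and Theorems 1 and 2 give the stated rates.

In case 3, (4) gives $D_T\lesssim T^{1/4}$. For the lower bound, use Theorem 2 with $\beta=0$. Then $u_1=T^{1/4}$, and all $\beta^v$ in its proof lie in $\mathcal H_{1/2}$. ∎

**Proof of Theorem 3.** Let $\delta=\hat\beta-b^0$, $\eta=\delta/\phi$ and $\theta^0=(b^0-\beta)/\phi$, so that $\theta=\theta^0+\eta$. Let $\varrho(j)$ be the distance from $j$ to the set consisting of $0$, $T$ and the horizons of $b^0$. Put $\mu_n=(\hat a_n-a_n^0)/n$, which is nonnegative when $\varrho(n)>0$.

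If $j\le T$ and $\varrho(j)\ge2\ell$, then (A.7) gives

$$
w_\ell|c_{\ell,j}|=\ell\sum_n\mu_n(A_\ell^2)_{j-n-1}, \tag{A.15}
$$

and every term of this sum is nonnegative. For $\ell\in\mathcal S$, let $I_\ell=\{n\le T:4\ell\le\varrho(n)<8\ell\}$. Sum (A.15) over the $O(s\ell)$ lags $j\le T$ with $2\ell\le\varrho(j)\le10\ell$. The Cauchy–Schwarz inequality and Lemma 2(i) yield

$$
\sum_{n\in I_\ell}\mu_n\lesssim w_\ell\sqrt{s/\ell}\ \|\eta\| .
$$

Now take $\pi_{h,j}=(\varrho(j)/h)^{2/5}1\{\varrho(j)\ge8h\}$, which satisfies the condition of Lemma 4 with $n_h=s$. If $\pi_{h,j}>0$, every $n$ that contributes to $c_{h,j}$ lies in some $I_\ell$ with $\ell\ge h$ and $\varrho(j)\le10\ell$. Using (A.15) at scale $h$, and $w_\ell\le w_h$, we get

$$
\sum_{j<T}\pi_{h,j}|c_{h,j}|\lesssim\frac h{w_h}\sum_{\ell\ge h}\Big(\frac\ell h\Big)^{2/5}w_\ell\sqrt{\frac s\ell}\ \|\eta\|\lesssim\sqrt{sh}\,\|\eta\| .
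$$

Lemma 4 thus gives $|\varepsilon^\top(\eta*\varepsilon)|\lesssim(1+\zeta)\sqrt{Ts}\,\log T\,\|\eta\|$. By (A.3), $|\varepsilon^\top(\theta^0*\varepsilon)|\le\zeta\sqrt T\|\theta^0\|$. Insert both bounds into (A.14), and use Lemma 3 and $\|\eta\|\le\|\theta\|+\|\theta^0\|$. We obtain

$$
T\|\theta\|^2=O_P\big(T\|\theta^0\|^2+s\log^2T+\log^8T\big).
$$

Bound $\|\theta^0\|$ by (A.8), and pass to $R_T$ and $L_T$ as in the proof of Theorem 1. ∎

**Proof of Theorem 4.** Put $\delta=b-\beta$. All coefficient sequences in the lower bounds vanish after lag $T$, so $R_T(b,\beta)\ge|\delta|^2/4$. If $P<n\le T/2$, then $\beta=M_{2n}/2$ forces $|\delta|^2\ge1/(16n)$. We may therefore assume that $P$ exceeds any fixed multiple of $T^e$.

Each $\beta$ below vanishes after lag $P$. Let $r=X^\top(y-Xb)/T$. By Lemma 5(i), with probability tending to one,

$$
|g-r|=|X^\top X\delta|/T\lesssim|\delta|. \tag{A.16}
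$$

We call a unit vector $v$ *active* if $v^\top g\ge c_0/\sqrt T$. In each case, we work on the intersection of (A.16) with the event of Lemma 5(iii) for the vectors specified.

*Lag selection.* For these estimators, $r_j$ takes a common value on $\{j:b_j>0\}$. Let $n=2\lceil\sqrt T\rceil$ and $\beta=M_n/2$. Let $e_j$ denote the coordinate vectors, and put $v_i=(e_{2i-1}-e_{2i})/\sqrt2$ for $i\le n/2$.

Suppose $v_i$ is active. If $b_{2i-1}$ and $b_{2i}$ are both positive, then $v_i^\top(g-r)\ge c_0/\sqrt T$. Otherwise, one of the two entries of $\delta$ has modulus at least $1/(2n)$. Hence $|\delta|^2+|g-r|^2\gtrsim n/T$, and (A.16) gives $|\delta|^2\gtrsim T^{-1/2}$.

*Fixed schemes.* Let $m=\lceil T^{1/3}\rceil$, and let $V$ be the span of $v_1,\dots,v_m$. Since $\sum_{n\le2m}\operatorname{dist}(e_n,V)^2\ge m$, some $e_n$ with $n\le2m$ has distance at least $1/\sqrt2$ from $V$. Now $e_n=nM_n-(n-1)M_{n-1}$. We can therefore choose $k\le2m$ such that the component $\beta^\perp$ of $\beta=M_k/2$ orthogonal to $V$ satisfies $|\beta^\perp|\ge1/(12m)$. Choose the signs of $v_1,\dots,v_m$ so that $v_i^\top\beta\le0$.

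The first-order conditions are $v_i^\top r=\lambda_iv_i^\top b$, read as $v_i^\top b=0$ when $\lambda_i=\infty$. If $\lambda_m\le1$, then

$$
v_i^\top g\le|v_i^\top(g-r)|+|v_i^\top\delta|,\qquad i\le m .
$$

Summing squares over the active vectors gives $|\delta|^2\gtrsim m/T$.

If $\lambda_m>1$, the numbers $1/\lambda_i$ for $i>m$ are nonincreasing and lie in $[0,1]$. By (A.16) and Abel summation,

$$
|\beta^\perp|^2-|\beta^\perp||\delta|\le b^\top\beta^\perp=\sum_{i>m}\frac{(v_i^\top\beta)(v_i^\top r)}{\lambda_i}\le C|\beta^\perp||\delta|+\max_l\Big|\sum_{m<i\le l}(v_i^\top\beta)(v_i^\top g)\Big| .
$$

Each partial sum consists of $O(\log T)$ sums over dyadic blocks. By Lemma 5(ii), the second moments of the blocks of a given length add up to $O(|\beta^\perp|^2/T)$. The maximum is thus $O_P(|\beta^\perp|\log T/\sqrt T)$, and $|\delta|\gtrsim1/m$ outside an event of vanishing probability. In both cases $|\delta|^2\gtrsim T^{-2/3}$.

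*Simple StarTime.* Constants may now depend on $\bar K$. The first-order conditions provide a subgradient $\nu$ of $\|b\|_1$ such that, for every node $\mathcal N$,

$$
\Big|\sum_{j\in\mathcal N}(r_j-\lambda_2\nu_j)\Big|\le\lambda_1,\quad\text{with equality if }\gamma_{\mathcal N}\ne0. \tag{A.17}
$$

Let $m=\lceil T^{1/5}\rceil$. Choose node sizes $\ell\in[m,\bar Km)$ and $n\in[m^3,\bar Km^3)$, and set

$$
\beta=\frac14M_n+\frac1{4m}\sum_{k=1}^mM_k .
$$

Let $\tau$ be a small constant. By Lemma 5(ii), with probability tending to one, $\max_{j\le m}|g_j|\le\tau m^{-2}$ and $|\sum_{j\le n}g_j|\le\tau$. Suppose that $|\delta|\le\tau m^{-3/2}$, so that $|g-r|\lesssim\tau m^{-3/2}$. We derive a contradiction in three steps.

First, the lags $1,\dots,m$ contain $\gtrsim m$ disjoint pairs of adjacent sibling leaves. On one such pair, the entries of $\delta$ and $g-r$ are $O(\tau m^{-2})$. The two entries of $\beta$ differ by at least $1/(4m^2)$, so the entries of $b$ differ as well. One of the two leaves therefore has a nonzero $\gamma$, and (A.17) gives $\lambda_1\le\lambda_2+C\tau m^{-2}$.

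Second, $\beta_j\ge1/(4n)$ for $j\le n$. At most $16n^2\tau^2m^{-3}\le n/4$ of these lags have $b_j\le0$, so $\sum_{j\le n}\nu_j\ge n/2$. Applying (A.17) to the node $\{1,\dots,n\}$ gives $\lambda_2n/2\le\lambda_1+C\tau$. Hence $\lambda_2\lesssim\tau m^{-3}$ and $\lambda_1\lesssim\tau m^{-2}$.

Third, let $v$ be the normalized indicator of a node of size $\ell$. By (A.17),

$$
|v^\top r|\le(\lambda_1+\ell\lambda_2)/\sqrt\ell\lesssim\tau/\sqrt T .
$$

These vectors are orthogonal, and $\gtrsim m^2$ of them are active. For small $\tau$, it follows that $|g-r|^2\gtrsim m^2/T\ge m^{-3}$, with a constant that does not depend on $\tau$. This contradicts $|g-r|\lesssim\tau m^{-3/2}$. Hence $|\delta|^2\gtrsim T^{-3/5}$.

*Attainment.* Let $\beta\in\mathcal H_{1/2}$. Let $b$ be the least squares estimator on a deterministic subspace $V\subset\mathbb R^P$, let $\Pi$ be the orthogonal projection onto $V$, and put $b^0=\Pi\beta$. Then $y=Xb^0+\varepsilon+\xi$ with $\mathbb E|\xi|^2\lesssim T|\beta-b^0|^2$. Lemma 5 gives $|b-b^0|\lesssim|\Pi g|+|\xi|/\sqrt T$ with probability tending to one. Therefore

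$$
R_T(b,\beta)\le4|b-\beta|^2=O_P\big(\dim V/T+|\beta-b^0|^2\big).
$$

Since $\beta_j\le1/j$, the first $\lceil\sqrt T\rceil$ lags give the rate $T^{-1/2}$.

For the fixed scheme, let $m=\lceil T^{1/3}\rceil$ and keep the first $m$ lags separate. For $0\le i\le\log_2m$, divide $(2^im,2^{i+1}m]$ into $\lceil(2/3)^im\rceil$ blocks of length at most $3^i$. Let $V$ consist of the sequences that are constant on these blocks and vanish beyond them. Then $\dim V\lesssim m$. On the $i$th range, $\beta$ is monotone and falls by at most $(2^im)^{-1}$. Hence

$$
|\beta-b^0|^2\le\sum_{i\ge0}3^i(2^im)^{-2}+\sum_{j>m^2}j^{-2}\lesssim m^{-2},
$$

which gives the rate $T^{-2/3}$. ∎
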